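\documentclass[3p,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\BO}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\load}{\operatorname{load}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}
\begin{frontmatter}
\title{A tighter universal bound on the pebbling number\\ of Directed Acyclic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
It is proved that every DAG with $m\geq 2$ edges, maximum in-degree $d$, and cyclomatic number $\mu$ can be pebbled with $0.998\,\mu/\log_2 m+\BO{m/\log^2 m}+d$ pebbles. For a connected DAG on $n$ vertices, $\mu=m-n+1$. The previous bound, by Bilardi and De Stefani, is $(2+o(1))m/\log_2 m+d$, with leading constant $1$ when $d\leq\log_2 m$. Two ingredients give the improvement: a topological ordering in which a spanning tree requires almost no space, and the \emph{batched sweep}, a schedule that recomputes many values at once. We also show that, for every fixed $d\geq 2$, some DAGs with $n$ vertices and in-degree at most $d$ require $(1-o(1))(d-1)n/(e\ln n)$ pebbles. Hence the constant $0.998$ cannot be lowered below $1/(e\ln 2)>0.53$, and the worst-case pebbling number for fixed in-degree is asymptotically determined within a factor of $1.89$.
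\end{abstract}
\end{frontmatter}

\section{Introduction}

The \emph{pebble game}~\cite{PH} models the memory needed by a straight-line computation when values may be discarded and recomputed. The computation is a Directed Acyclic Graph (DAG), and a pebble stands for a memory location holding the value of a vertex. The \emph{pebbling number} $S(G)$ is the smallest number of pebbles with which every vertex of $G$ can be reached.

Hopcroft, Paul, and Valiant~\cite{HPV} proved that $S(G)=\BO{n/\log n}$ for DAGs with $n$ vertices and bounded in-degree. Paul, Tarjan, and Celoni~\cite{PTC} showed that this order is optimal, and Lengauer and Tarjan~\cite{LT} determined the associated time-space tradeoff. For maximum in-degree $d$, Loui~\cite{Loui} obtained $\BO{dn/\log n}$. The best general bound known to us is due to Bilardi and De Stefani~\cite{BD}. They showed that $(2+o(1))m/\log_2 m+d$ pebbles suffice for a DAG with $m$ edges, and that $(1+o(1))m/\log_2 m$ suffice if $d\leq\log_2 m$.

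This work improves their bound to
\[
S(G)\leq 0.998\,\frac{\mu}{\log_2 m}+\BO{\frac{m}{\log^2 m}}+d,
\]
where $\mu\leq m$ is the cyclomatic number of $G$, that is, the number of edges outside a spanning forest (Theorem~\ref{thm:main}). A description of the schedule can be computed in polynomial time. Replacing $m$ by $\mu$ matters most for sparse DAGs: for in-degree $2$, the bound drops from $(2+o(1))n/\log_2 n$ to $(0.998+o(1))n/\log_2 n$. The step from the constant $1$ to $0.998$ is numerically small and only asymptotic. It shows that the constant $1$, which arises from repeatedly halving a DAG at its widest cut, is not optimal.

We then show that the room for further improvement is limited. For every fixed $d\geq2$, some DAGs require $(1-o(1))(d-1)n/(e\ln n)$ pebbles (Theorem~\ref{thm:lower}). Thus, for fixed $d$ and $n\to\infty$, the largest pebbling number lies between $0.53$ and $0.998+o(1)$ times $(d-1)n/\log_2 n$. We do not determine the exact constant.

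\section{Preliminaries}

As in~\cite{BD}, $\mathcal{G}(n,m,d)$ is the family of DAGs with at most $n$ vertices, at most $m$ edges, and in-degree at most $d$. The \emph{cyclomatic number} of $G=(V,E)$ is $\mu(G)=|E|-|V|+c$, where $c$ counts the components of the underlying undirected graph. It does not increase when passing to a subgraph. A vertex is regarded as one of its own ancestors.

A \emph{move} either removes a pebble or puts one on a vertex whose predecessors are all pebbled, possibly by sliding it from a predecessor. A sequence of moves is a \emph{schedule}, and its \emph{space} is the largest number of pebbles in use at once. A schedule \emph{pebbles $G$} if it starts with no pebbles and puts a pebble on every vertex at some time. Our upper bounds use no sliding, and our lower bound allows it. When schedules are combined, we let a vertex carry several pebbles and count all of them. Deleting the redundant moves increases neither space nor time.

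We use the ``challenging vertices'' lemma of Bilardi and De Stefani.

\begin{lemma}[{\cite[Lemma 7]{BD}}]\label{lem:chall}
Let $G\in\mathcal{G}(n,m,d)$ and let $W$ be a set of its vertices. From a schedule that pebbles $G-W$ with $S'$ pebbles and $T'$ moves, one can construct a schedule that pebbles $G$ with at most $S'+|W|+d$ pebbles and $(|W|+1)(T'+n)$ moves.
\end{lemma}

The construction pebbles $W$ permanently, in topological order, and reruns the given schedule to collect the predecessors of each vertex of $W$.

We write $H$ for entropy in bits. For a probability vector $p$ and real numbers $\alpha_i$, Jensen's inequality gives
\begin{equation}\label{eq:gibbs}
\sum_i\alpha_ip_i\geq H(p)-\log_2\sum_i2^{-\alpha_i}.
\end{equation}
We also need Pinsker's inequality in the form $1-H(\beta,1-\beta)\geq\frac{2}{\ln2}(\beta-\frac12)^2$.

\section{Sweeps and batched sweeps}\label{sec:sweeps}

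In this section and the next, $G$ has exactly $n\geq2$ vertices, in-degree at most $d$, and a single sink. Let $\delta=d(1+\log_2n)$. The first lemma adapts to DAGs the familiar rule of evaluating the most demanding operand first (compare~\cite{SU}).

\begin{lemma}\label{lem:order}
One can compute in polynomial time a topological ordering $(v_1,\ldots,v_n)$ of $G$ and a spanning tree such that, for every $i$, at most $\delta$ tree edges go from $\{v_1,\ldots,v_i\}$ to $\{v_{i+1},\ldots,v_n\}$.
\end{lemma}
\begin{proof}
Call the following procedure on the sink.

\medskip
\noindent\textsc{Visit}$(v)$
\begin{itemize}
\item While $v$ has an unlisted predecessor, choose such a predecessor $u$ with the most unlisted ancestors, add $(u,v)$ to the tree, and call \textsc{Visit}$(u)$.
\item Append $v$ to the list.
\end{itemize}
The list is a topological ordering. The subtree of $u$ consists of the ancestors of $u$ that are unlisted when \textsc{Visit}$(u)$ starts. By the choice rule, the first child of $v$ has a subtree at least as large as that of any later child. So the subtree of a later child has at most half the size of the subtree of $v$.

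Consider the moment when \textsc{Visit}$(v_i)$ returns. Every tree edge from a listed to an unlisted vertex enters a vertex whose call is in progress, and these vertices form a path in the tree. If one of them, other than the deepest, has a listed child, then the path continues to a later child and the subtree size at least halves. Hence at most $1+\log_2n$ vertices receive such edges, and each receives at most $d$.
\end{proof}

Fix this ordering. The $\mu(G)$ edges outside the tree are called \emph{chords}. The \emph{interval} $(a,b]$ is the set $\{v_i:a<i\leq b\}$. For $a\leq b\leq c$, let $\chi(a,b,c)$ be the number of chords from $(a,b]$ to $(b,c]$. For a partition $\Pi$ of an interval into intervals, let $\chi(\Pi)$ be the number of chords joining two different parts.

The \emph{sweep} of $(a,c]$ is a schedule for the sub-DAG induced by $(a,c]$. It pebbles the vertices in order, and removes each pebble once all its successors in the interval have been pebbled. We define its \emph{width} as $\max_b\chi(a,b,c)$. Its space exceeds its width by at most $\delta+1$.

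Repeated sweeps can place pebbles on a prescribed set $R\subseteq(a,u]$. Let $\rho(q)=|R\cap(q,u]|$. For $a\leq p<q\leq u$, the \emph{pass from $q$ to $p$} starts with pebbles on $R\cap(q,u]$, which it keeps. It sweeps $(a,q]$ and leaves pebbles on $R\cap(p,q]$. Its width is defined as
\[
\max_{a\leq b\leq q}\bigl\{\rho(q)+|R\cap(p,b]|+\chi(a,b,q)\bigr\},
\]
and again its space is at most its width plus $\delta+1$. A \emph{loading} of $R$ is a sequence of passes leading from $u$ down to $a$. It ends with pebbles exactly on $R$. Let $\load(R)$ be the minimum, over all loadings, of the largest width of a pass. An optimal loading can be found by dynamic programming.

The next lemma shows that a small set can be expensive to load only if many chords cross few cuts.

\begin{lemma}\label{lem:load}
Let $a<u$ and $R\subseteq(a,u]$, and suppose that $|R|\leq r<\nu<\load(R)$. Then, for some $\ell\geq1$, there is a partition $\Pi$ of $(a,u]$ into $\ell+1$ intervals with $\chi(\Pi)>\nu+(\ell-1)(\nu-r)$.
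\end{lemma}
\begin{proof}
Call $p$ \emph{reachable} if a possibly empty sequence of passes of width at most $\nu$ leads from $u$ to $p$. Raising the lower end of a pass does not increase its width, and $a$ is not reachable. So the reachable positions are $p^*+1,\ldots,u$, for some $p^*\geq a$.

For every $q>p^*$, the pass from $q$ to $p^*$ has width above $\nu$. Hence some $b$ satisfies
\[
\chi(a,b,q)>\nu-\rho(q)-|R\cap(p^*,b]|.
\]
The right side is at least $\nu-r>0$, so $a<b<q$. Starting from $b_0=u$, obtain $b_i$ in this way from $q=b_{i-1}$, and stop at the first $\ell$ with $b_\ell\leq p^*$. Since $|R\cap(p^*,b_i]|\leq r-\rho(b_i)$ and $(p^*,b_\ell]$ is empty,
\begin{align*}
\chi(a,b_i,b_{i-1})&>\nu-r+\rho(b_i)-\rho(b_{i-1})\qquad(1\leq i<\ell),\\
\chi(a,b_\ell,b_{\ell-1})&>\nu-\rho(b_{\ell-1}).
\end{align*}
Let $\Pi$ be obtained by cutting at $b_1,\ldots,b_\ell$. The left sides add up to $\chi(\Pi)$. As $\rho(b_0)=0$, the right sides add up to $\nu+(\ell-1)(\nu-r)$.
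\end{proof}

A \emph{batched sweep} of $(a,t]$ is specified by positions $a<u=w_0<w_1<\cdots<w_k=t$, with $1\leq k\leq5$. Let $R_j$ be the set of vertices of $(a,u]$ with a successor in the \emph{window} $(w_{j-1},w_j]$. The schedule sweeps $(u,t]$, but pauses before the $j$-th window to perform an optimal loading of $R_j$. It removes the pebbles from $R_j$ when that window is finished. The first pass of a loading sweeps all of $(a,u]$, so the schedule pebbles the whole sub-DAG induced by $(a,t]$. Its width is defined as
\begin{equation}\label{eq:width}
\max\Bigl\{\max_j\bigl(\load(R_j)+\chi(u,w_{j-1},t)\bigr),\ \max_j|R_j|+\max_b\chi(u,b,t)\Bigr\}.
\end{equation}
The first term accounts for the pauses, and the second for the rest of the schedule.

A \emph{plan} is a sweep or a batched sweep. A plan makes $\BO{n^2}$ moves, and its space exceeds its width by at most $2\delta+1$. There are polynomially many plans.

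\section{From sweeps to pebbling schedules}\label{sec:schedules}

As with the budget decompositions of~\cite{BD}, we cut the ordering into intervals and add up their space requirements. Here each interval may use any plan, and the cuts are chosen optimally.

Fix $\Delta\geq4\delta$. For $a<t$, let $\cost(a,t)$ be $\Delta$ plus the least width of a plan for an interval $(a,t']$ with $t'\geq t$. Define
\[
\lambda(0)=0,\qquad\lambda(t)=\min_{0\leq a<t}\{\lambda(a)+\cost(a,t)\}.
\]
Since $\cost(a,t)$ is positive and nondecreasing in $t$, the function $\lambda$ is nondecreasing. The next lemma is the composition argument of~\cite{HPV} and~\cite[Lemma 3]{BD}.

\begin{lemma}\label{lem:compose}
$G$ can be pebbled with at most $\lambda(n)$ pebbles in $n^{\BO{\lambda(n)/\Delta}}$ moves. A description of the schedule can be computed in polynomial time.
\end{lemma}
\begin{proof}
Dynamic programming gives consecutive intervals $I_1,\ldots,I_k$ of total cost $\lambda(n)$, with a plan for each. Clearly $k\leq\lambda(n)/\Delta$. Discard the moves that a plan makes beyond its interval. Since $\Delta\geq2\delta+1+d$, the space of each plan is at most the cost of its interval minus $d$.

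Suppose that $\mathcal{C}_{i-1}$ pebbles $I_1\cup\cdots\cup I_{i-1}$. To form $\mathcal{C}_i$, run $\mathcal{C}_{i-1}$, clear its pebbles, and then follow the plan for $I_i$. Before each placement of the plan, obtain the predecessors in earlier intervals one at a time: run $\mathcal{C}_{i-1}$ until the predecessor is pebbled, and clear the other pebbles of that run. Release these predecessors after the placement. Passing from $\mathcal{C}_{i-1}$ to $\mathcal{C}_i$ adds at most the cost of $I_i$ to the space, and multiplies the number of moves by $n^{\BO{1}}$. The intervals and their plans describe $\mathcal{C}_k$.
\end{proof}

It remains to bound $\lambda(n)$. The \emph{budget} of $I=(a,t]$ is $L(I)=\lambda(t)-\lambda(a)$. Budgets are nonnegative and additive, and every plan $P$ for $I$ satisfies
\begin{equation}\label{eq:budget}
L(I)\leq\operatorname{width}(P)+\Delta.
\end{equation}
For a partition $\Pi$ of $I$, let $H(\Pi)$ be the entropy of the fractions $L(J)/L(I)$, $J\in\Pi$.

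Applied to a sweep, \eqref{eq:budget} gives a cut of $I$ crossed by about $L(I)$ chords. A cut has entropy at most $1$, and this leads to the leading constant $1$. Batched sweeps give more chords per bit of entropy. Set $\kappa=1.0021$.

\begin{lemma}\label{lem:key}
Every interval $I$ with $L(I)\geq10^6\Delta$ has a partition $\Pi$ into two or more nonempty intervals such that $\chi(\Pi)\geq\kappa L(I)H(\Pi)$.
\end{lemma}
\begin{proof}
Let $I=(a,c]$. We measure budgets, widths, loads, and numbers of vertices and edges in units of $L(I)$. In these units $d$, $\delta$, and $\Delta$ are at most $\eta=10^{-6}$. Assume, for a contradiction, that
\begin{equation}\label{eq:assume}
\chi(\Pi)<\kappa H(\Pi)
\end{equation}
for every partition $\Pi$ of $I$ into two or more nonempty intervals.

\emph{Step 1: a nearly balanced cut.} By~\eqref{eq:budget} for the sweep of $I$, some $u$ satisfies $\chi(a,u,c)\geq1-\eta$. Let $\beta=L((a,u])$. By~\eqref{eq:assume},
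\begin{equation}\label{eq:cut}
1-\eta\leq\chi(a,u,c)<\kappa H(\beta,1-\beta)\leq\kappa.
\end{equation}
Thus $1-H(\beta,1-\beta)<0.0021$, and Pinsker's inequality gives $0.473<\beta<0.527$.

\emph{Step 2: small sets are cheap to load.} Let $r=0.201$, $\gamma=0.0045$, and $\nu=\beta+\gamma$. We claim that $\load(R)\leq\nu$ for every $R\subseteq(a,u]$ with $|R|\leq r$. If not, take the partition of Lemma~\ref{lem:load} and add the part $(u,c]$. The entropy of the result is at most $1+\beta\log_2(\ell+1)$. By~\eqref{eq:assume} and~\eqref{eq:cut}, the quantity
\[
F(\ell)=1-\eta+\nu+(\ell-1)(\nu-r)-\kappa\bigl(1+\beta\log_2(\ell+1)\bigr)
\]
is negative. However,
\[
F(1)=\gamma-\eta-0.0021(1+\beta)>0,\qquad F(2)\geq0.4117\beta-0.1941-\eta>0,
\]
and, for $\ell\geq2$,
\[
F(\ell+1)-F(\ell)\geq\nu-r-\kappa\beta\log_2(4/3)>0.27-0.22>0.
\]
This proves the claim.

\emph{Step 3: a short chain of cuts.} By~\eqref{eq:cut}, fewer than $\kappa+\eta$ edges, tree edges included, go from $(a,u]$ to $(u,c]$. Divide $(u,c]$ from left to right into maximal windows that receive at most $r$ of these edges each. Every window but the last receives more than $r-\eta$. Since $5(r-\eta)>\kappa+\eta$, there are $k\leq5$ windows. Let their endpoints be $u=w_0<\cdots<w_k=c$.

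Take $t=w_i$ with $i\geq1$, and let $D=L((u,t])$. Apply~\eqref{eq:budget} to the batched sweep of $(a,t]$ that uses the first $i$ windows. By~\eqref{eq:width} and Step 2,
\[
\beta+D\leq\max\Bigl\{\beta+\gamma+\max_{0\leq j<i}\chi(u,w_j,t),\ r+\max_b\chi(u,b,t)\Bigr\}+\eta.
\]
Put $\gamma'=\gamma+\eta$. Since $\chi(u,w_0,t)=0$ and $\beta-r-\eta>0.27$, one of the following holds:
\begin{enumerate}
\item[(i)] $\chi(u,w_j,t)\geq D-\gamma'$ for some $j$ with $1\leq j<i$;
\item[(ii)] $D\leq\gamma'$;
\item[(iii)] $\chi(u,b,t)\geq D+0.27$ for some $b$.
\end{enumerate}
Start at $t_0=c$ and, as long as (i) holds, move to the position $w_j$ that it provides. This gives $t_0>t_1>\cdots>t_\ell>u$, with $0\leq\ell\leq4$, such that (ii) or (iii) holds at $t_\ell$.

\emph{Step 4: counting chords.} Let $\Pi$ be obtained by cutting $I$ at $u,t_1,\ldots,t_\ell$. Write $D_i=L((u,t_i])$ and $p_i=D_{i-1}-D_i$. The parts of $\Pi$ have budgets $\beta,p_1,\ldots,p_\ell,D_\ell$, which add up to $1$. Hence
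\begin{align}
\chi(\Pi)&=\chi(a,u,c)+\sum_{i=0}^{\ell-1}\chi(u,t_{i+1},t_i)\geq1-\eta+\sum_{i=0}^{\ell-1}(D_i-\gamma')\notag\\
&=\beta+\sum_{i=1}^{\ell}(i+1)p_i+(\ell+1)D_\ell-\ell\gamma'-\eta.\label{eq:chain}
\end{align}
We apply~\eqref{eq:gibbs}, taking as $\alpha_i$ the coefficients of the budgets.

If (ii) holds at $t_\ell$, we can raise the coefficient of $D_\ell$ in~\eqref{eq:chain} to $\ell+4$ by subtracting a further $3\gamma'$. Then $\sum_i2^{-\alpha_i}=1-7\cdot2^{-(\ell+4)}\leq249/256$, so
\[
\chi(\Pi)\geq H(\Pi)+\log_2(256/249)-7\gamma'-\eta>H(\Pi)+0.008.
\]
If (iii) holds at $t_\ell$, let $\Pi'$ have an additional cut at $b$. This adds at least $D_\ell+0.27$ to~\eqref{eq:chain}, so both new parts have coefficient $\ell+2$. Then $\sum_i2^{-\alpha_i}=1$, and
\[
\chi(\Pi')\geq H(\Pi')+0.27-4\gamma'-\eta>H(\Pi')+0.008.
\]
Each of these partitions has at most seven parts, and $(\kappa-1)\log_27<0.006$. Both cases therefore contradict~\eqref{eq:assume}.
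\end{proof}

\begin{lemma}\label{lem:count}
$\mu(G)\geq\kappa\,\lambda(n)\log_2\bigl(\lambda(n)/(10^6\Delta)\bigr)$.
\end{lemma}
\begin{proof}
Let $\psi(L)=\kappa L\log_2(L/(10^6\Delta))$, with $\psi(0)=0$. We show, by induction on the number of vertices, that every interval $I$ contains at least $\psi(L(I))$ chords. If $L(I)<10^6\Delta$, then $\psi(L(I))\leq0$. Otherwise, take $\Pi$ from Lemma~\ref{lem:key}. The number of chords in $I$ is at least
\[
\kappa L(I)H(\Pi)+\sum_{J\in\Pi}\psi(L(J))=\psi(L(I)).
\]
The lemma is the case $I=(0,n]$.
\end{proof}

\section{Upper bound for arbitrary DAGs}

\begin{theorem}[Upper bound on the pebbling number]\label{thm:main}
Every DAG $G\in\mathcal{G}(n,m,d)$, with $m\geq2$, can be pebbled in $n\,2^{\BO{m/\log^4m}}$ moves using
\[
S\leq0.998\,\frac{\mu(G)}{\log_2m}+\BO{\frac{m}{\log^2m}}+d
\]
pebbles. The implied constants are absolute. A description of the schedule can be computed in time polynomial in $n$ and $m$.
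\end{theorem}
\begin{proof}
We may assume that $m$ is large, since a sweep in any topological order uses at most $m+1$ pebbles and $2n$ moves. Let $W$ be the set of vertices of in-degree above $\log_2^2m$. Then $|W|\leq m/\log_2^2m$.

For each vertex of $G-W$, consider the sub-DAG induced by its ancestors in $G-W$. It has a single sink, at most $m+1$ vertices, and cyclomatic number at most $\mu(G)$. Unless it is a single vertex, Sections~\ref{sec:sweeps} and~\ref{sec:schedules} apply to it with $\delta=\BO{\log^3m}$ and $\Delta=\log_2^4m$. Let $s$ be the final value of its function $\lambda$. If $s>m/\log_2^2m$, Lemma~\ref{lem:count} gives
\[
\mu(G)\geq\kappa s\bigl(\log_2m-\BO{\log\log m}\bigr).
\]
As $1/\kappa<0.998$, for large $m$ we have in all cases
\[
s\leq\max\bigl\{0.998\,\mu(G)/\log_2m,\ m/\log_2^2m\bigr\}.
\]
By Lemma~\ref{lem:compose}, the sub-DAG can be pebbled with $s$ pebbles in $(m+1)^{\BO{s/\Delta}}=2^{\BO{m/\log^4m}}$ moves. Running these schedules in turn, and clearing the pebbles between them, pebbles $G-W$. Lemma~\ref{lem:chall} completes the proof.
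\end{proof}

Every component of a DAG contains a source, so $\mu(G)\leq(d-1)n$ when $d\geq1$. Taking $m=dn$ gives the following.

\begin{corollary}\label{cor:degree}
For fixed $d\geq2$, every DAG with at most $n$ vertices and in-degree at most $d$ satisfies $S(G)\leq(0.998+o(1))(d-1)n/\log_2n$.
\end{corollary}

For DAGs that are close to forests, the dependence on $m$ can be removed.

\begin{corollary}\label{cor:mu}
If $G\in\mathcal{G}(n,m,d)$ has cyclomatic number at most $\mu$, where $\mu\geq2$, then
\[
S(G)\leq0.998\,\frac{\mu}{\log_2\mu}+\BO{\frac{\mu}{\log^2\mu}+d\log n}.
\]
\end{corollary}
\begin{proof}
By treating the ancestors of each vertex separately, we may assume that $G$ has a single sink, and it suffices to pebble that sink. Call a vertex \emph{branching} if its out-degree is at least $2$. The sum of the out-degrees minus one, over all vertices but the sink, is $\mu(G)$. So at most $\mu$ vertices are branching.

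If a vertex has no branching ancestor, its ancestors induce a tree. By Lemma~\ref{lem:order}, a sweep pebbles it from scratch with at most $d(1+\log_2n)+1$ pebbles. If this applies to the sink, we are done.

Otherwise, let $G_1$ be induced by the vertices that have a branching ancestor. They keep their out-degrees, and the sources of $G_1$ are branching. In $G_1$, the sum of the in-degrees minus one is $\mu(G_1)-1<\mu$, and at most $\mu$ terms equal $-1$. So at most $2\mu$ vertices of $G_1$ have in-degree at least $2$. Keep these vertices, the branching vertices, and the sink. All other vertices of $G_1$ have in-degree and out-degree $1$. Replace the paths through them by edges, and merge parallel edges. The resulting DAG $G_2$ has at most $3\mu+1$ vertices and cyclomatic number at most $\mu$, hence at most $4\mu$ edges.

A placement on a vertex of $G_2$ is simulated in $G$ by pebbling its missing predecessors one at a time, either by walking along a replaced path or from scratch. Thus $S(G)\leq S(G_2)+\BO{d\log n}$. Now apply Theorem~\ref{thm:main} to $G_2$, with $m=4\mu$.
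\end{proof}

\section{Comparison with earlier bounds}

The general bound of~\cite[Theorem 8]{BD} has leading term $2m/\log_2m$, and~\cite[Theorem 6]{BD} has leading term $m/\log_2m$ for $d\leq\log_2m$. Raising the in-degree threshold for challenging vertices in that paper would already give $(1+o(1))m/\log_2m+d$ for all $d$. We therefore regard this as the bound to beat.

Theorem~\ref{thm:main} has a smaller leading term at every edge density. For fixed $d$, Corollary~\ref{cor:degree} lowers the coefficient of $n/\log_2n$ from $d$ to $0.998(d-1)$. When $\mu=o(m)$ and $d\log n=o(m/\log m)$, Corollary~\ref{cor:mu} improves the order of growth.

The bound on the number of moves in~\cite[Theorem 8]{BD} is at least $2^{m/\log_2^3m}$ in the nontrivial range $n\geq m/\log_2m$, and ours is asymptotically smaller. On the other hand, the decomposition of~\cite{BD} is found in $\BO{(n+m)\log m}$ time, whereas ours takes polynomial time of high degree. Also, our estimates bring the constant below $1$ only for extremely large $m$.

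All these bounds concern the pebble game. Simulations that store algebraic combinations of values, such as that of Williams~\cite{Wil}, can use much less memory, but they do not yield pebbling schedules.

\section{A lower bound on the leading constant}

The DAGs of~\cite{PTC}, and their strengthening in~\cite{ABP18}, are built from superconcentrators and give $\Omega(n/\log n)$. To obtain a large constant, we instead join $N$ small blocks by random edges, choosing a pair at distance $\ell$ with probability roughly proportional to $1/\ell$. Spreading edges evenly over all length scales goes back to Erd\H{o}s, Graham, and Szemer\'edi~\cite{EGS}, and similar distributions are used for depth-robust graphs in~\cite{ABH}.

Fix $d\geq2$ and $0<\varepsilon<1/4$, and let $N$ be large. Implied constants may depend on $d$ and $\varepsilon$. Intervals in this section are sets of integers. Set
\[
K=\lfloor N/e\rfloor,\qquad A=4/\varepsilon,\qquad z=\varepsilon K/(4\ln A).
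\]

\subsection{Rankings and their inversions}

A \emph{pair} is $(y,x)$ with $1\leq y<x\leq N$. Its \emph{weight} is $\omega_{x-y}$, where $\omega_1=\ln A$ and $\omega_\ell=\ln(\ell/(\ell-1))$ for $\ell\geq2$. The sequence $\omega_\ell$ decreases, and all pairs together weigh at most $N\ln(AN)$.

A \emph{ranking} is a permutation $\tau$ of $[1,N]$. A pair $(y,x)$ is an \emph{inversion} if $\tau(y)>\tau(x)$. We call $\tau$ \emph{admissible} if there are a set $X\subseteq[1,N]$ of size $K$ and integers $h(y)\in[y,N]$, for $y\in X$, such that:
\begin{enumerate}
\item[(a)] if $y,y'\in X$ and $\tau(y)<\tau(y')$, then $h(y)\leq h(y')$;
\item[(b)] if $y\in X$, $y<x\leq h(y)$, and $\tau(x)>\tau(y)$, then $x\in X$;
\item[(c)] $\bigl|\bigcup_{y\in Y}[y,h(y)]\bigr|\geq e|Y|$ for every $Y\subseteq X$.
\end{enumerate}
We will see that every schedule produces an admissible ranking whose inversions require pebbles.

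\begin{lemma}\label{lem:inv}
Let $\tau$ be admissible, and let $Z\subseteq[1,N]$ with $|Z|\leq z$. The inversions with both ends outside $Z$ have total weight at least $(1-\varepsilon)K$.
\end{lemma}
\begin{proof}
For $y\in X\setminus Z$, call $x>y$ \emph{lost for $y$} if $x\in Z$ or $\tau(x)>\tau(y)$. Let $g(y)$ be the total weight of the pairs $(y,x)$ in which $x$ is not lost. It suffices to bound $\sum_yg(y)$ from below.

Fix $\theta\in(1,A)$, and let $Y=\{y\in X\setminus Z:g(y)\leq\ln\theta\}$. Suppose that $y\in Y$, $1\leq\ell\leq N-y$, and exactly $j$ members of $[y+1,y+\ell]$ are lost for $y$. Then $g(y)\geq\omega_{j+1}+\cdots+\omega_\ell$. This sum is at least $\ln A$ if $j=0$, and equals $\ln(\ell/j)$ otherwise. Therefore
\begin{equation}\label{eq:lost}
j\geq\ell/\theta.
\end{equation}

For $y\in Y$, let $J_y$ be the longest interval that starts at $y$, lies in $[y,h(y)]$, and contains no member of $Y$ ranked above $y$. Select the smallest $y\in Y$, then the smallest member of $Y$ beyond $J_y$, and so on. The selected intervals are disjoint. Let $U$ be their union.

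We claim that $[y,h(y)]\subseteq U$ for every $y\in Y$. If $y$ is selected and $J_y$ ends before $h(y)$, then the integer following $J_y$ is the next selected element $y'$. It is ranked above $y$, so $h(y')\geq h(y)$ by (a). Induction from right to left proves the claim for the selected elements. An unselected $y''\in Y$ lies in some selected $J_y$ and is ranked below $y$, so $[y'',h(y'')]\subseteq[y,h(y)]$. The claim follows, and (c) gives $|U|\geq e|Y|$.

By~\eqref{eq:lost}, a selected $J_y$ contains at least $(|J_y|-1)/\theta$ integers that are lost for $y$. By (b) and the definition of $J_y$, they belong to $Z\cup(X\setminus Y)$. Summing over the at most $|Y|$ selected intervals,
\[
|Z|+K-|Y|\geq\frac{(e-1)|Y|}{\theta},\qquad\text{so}\qquad|Y|\leq\frac{\theta K}{\theta+e-1}+z.
\]
Thus $g(y)>\ln\theta$ for at least $(e-1)K/(\theta+e-1)-2z$ members of $X\setminus Z$. Integrating,
\[
\sum_yg(y)\geq\int_1^A\left(\frac{(e-1)K}{\theta+e-1}-2z\right)\frac{d\theta}{\theta}
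=K-K\ln\left(1+\frac{e-1}{A}\right)-2z\ln A\geq(1-\varepsilon)K.\qedhere
\]
\end{proof}

\subsection{Choosing the edges}

Let $M=\lceil N\ln^{5/4}N\rceil$ and $w=\lceil\ln^{1/3}N\rceil$. Regard the integers $1,\ldots,N$ as \emph{blocks}, each with $w$ input ports and $w$ output ports. A \emph{link} on a pair $(y,x)$ consists of an input port of $y$ and an output port of $x$.

\begin{lemma}\label{lem:links}
For large $N$, there is a list of $M$ links with the following property. For every admissible ranking, the list contains at least $(1-4\varepsilon)M/(e\ln N)$ links on inversions, no two of which share a port.
\end{lemma}
\begin{proof}
We use the following consequence of the Chernoff bound. Suppose that each of $k$ trials succeeds with conditional probability at least $p'$ whenever fewer than $p'k$ earlier trials have succeeded. Then at least $(1-\varepsilon)p'k$ trials succeed, except with probability at most $\exp(-\varepsilon^2p'k/2)$. Set
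\[
p=\frac{(1-\varepsilon)K}{N\ln(AN)},\qquad M_1=\lceil N\ln^3N\rceil,\qquad b=\lceil2pM_1/z\rceil=\BO{\ln^2N}.
\]
We sample in two stages, because $M$ samples are too few for a union bound over all rankings.

First, draw a list $\mathcal{L}$ of $M_1$ independent pairs, with probabilities proportional to their weights. Fix an admissible $\tau$. Accept a drawn pair if it is an inversion and each of its blocks lies in fewer than $b$ previously accepted pairs. While fewer than $pM_1$ pairs have been accepted, at most $z$ blocks have reached this limit. By Lemma~\ref{lem:inv}, the next pair is then accepted with probability at least $p$. So at least $(1-\varepsilon)pM_1$ pairs are accepted, except with probability $\exp(-\Omega(N\ln^2N))$. There are at most $N!$ rankings. Hence we can fix $\mathcal{L}$ so that every admissible $\tau$ has a sublist $\mathcal{L}_\tau$ of at least $(1-\varepsilon)pM_1$ inversions in which no block occurs more than $b$ times.

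Second, draw $M$ independent links, each by choosing a uniform entry of $\mathcal{L}$ and uniform ports. Again fix $\tau$. Accept a link if its entry is in $\mathcal{L}_\tau$ and neither of its ports belongs to a previously accepted link. The probability that a draw falls in $\mathcal{L}_\tau$ and uses a given port is at most $b/(M_1w)$. While fewer than $pM$ links have been accepted, the acceptance probability is thus at least
\[
(1-\varepsilon)p-\frac{2pMb}{M_1w}\geq(1-2\varepsilon)p,
\]
since $Mb/(M_1w)=\BO{\ln^{-1/12}N}$. Except with probability $\exp(-\Omega(N\ln^{1/4}N))$, the number of accepted links is at least $(1-3\varepsilon)pM\geq(1-4\varepsilon)M/(e\ln N)$.

Whether the required links exist for $\tau$ depends only on which entries of $\mathcal{L}$ are inversions. In other words, it depends only on the acyclic orientation that $\tau$ induces on the multigraph $\mathcal{L}$. An acyclic orientation is determined by its out-degrees (see~\cite{MT}), because the edges on which two distinct orientations with equal out-degrees differ contain a directed cycle. The number of such orientations is therefore at most
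\[
\prod_y(1+\deg_{\mathcal{L}}y)\leq(1+2M_1/N)^N=\exp(\BO{N\ln\ln N}).
\]
A union bound, with one admissible ranking for each orientation that arises, completes the proof.
\end{proof}

\subsection{The DAG and its pebbling number}

A \emph{pyramid} has vertices $\langle i,j\rangle$, for $1\leq i\leq j\leq w$. For $i<j$, the predecessors of $\langle i,j\rangle$ are $\langle i,j-1\rangle$ and $\langle i+1,j\rangle$. The vertices $\langle i,i\rangle$ form the \emph{base}, and $\langle1,w\rangle$ is the \emph{apex}. A pyramid inside a DAG is \emph{closed} if every path in it from the base to the apex contains a pebble, and \emph{open} otherwise. The next lemma is Cook's argument~\cite{Cook}.

\begin{lemma}\label{lem:pyramid}
Just after a move closes an open pyramid, the pyramid contains $w$ disjoint paths, one starting at each base vertex, that end at pebbled vertices.
\end{lemma}
\begin{proof}
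Take a path $Q$ from the base to the apex that had no pebble before the move. The move must pebble the first vertex of $Q$, since every other vertex of $Q$ has an unpebbled predecessor. That vertex alone is one of the required paths.

If $Q$ steps from $\langle i,j-1\rangle$ to $\langle i,j\rangle$, consider the side path $\langle j,j\rangle,\langle j-1,j\rangle,\ldots,\langle i+1,j\rangle$. If it steps from $\langle i+1,j\rangle$ to $\langle i,j\rangle$, consider $\langle i,i\rangle,\langle i,i+1\rangle,\ldots,\langle i,j-1\rangle$. These $w-1$ paths are disjoint from each other and from $Q$. Each extends to the apex along an unpebbled part of $Q$, so each contains a pebble. Truncate them at their pebbles.
\end{proof}

To build the DAG $G_N$, take the links of Lemma~\ref{lem:links} and add one link on each pair $(y,y+1)$. Then proceed as follows.
\begin{itemize}
\item Replace each input port that has $k$ links by a directed path, or \emph{chain}, of $\max\{1,\lceil k/(d-1)\rceil\}$ vertices. Assign at most $d-1$ of its links to each vertex. This is the usual in-degree reduction by paths (compare~\cite{ABP17}).
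\item Replace each output port by a pyramid. Its $i$-th base vertex receives an edge from the last vertex of the $i$-th chain of the same block.
\item Replace each link by an edge from the apex of its output port to its assigned chain vertex, and merge parallel edges.
\end{itemize}
Edges between blocks lead to smaller block numbers, so $G_N$ is acyclic. Its in-degree is at most $d$, and its number of vertices is at most
\begin{equation}\label{eq:size}
\frac{M+N}{d-1}+Nw+Nw^3=(1+o(1))\frac{M}{d-1}.
\end{equation}

\begin{lemma}\label{lem:hard}
For large $N$, $S(G_N)\geq(1-4\varepsilon)M/(e\ln N)-N$.
\end{lemma}
\begin{proof}
Consider a schedule that pebbles $G_N$. Say that a block \emph{fires} at a move that closes one of its open pyramids. Every block fires at some time, and at most one block fires at each move.

\emph{Marking blocks.} Let $h_0=1$ and $h_k=\lceil ek\rceil$ for $k\geq1$. This sequence is strictly increasing, and $h_K\leq N$. Scan the firings from last to first. When the scan meets a firing of an unmarked block $y$, and $k$ blocks have been marked so far, mark $y$ if $y\leq h_k$.

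Every block is eventually marked. This is clear for block $1$. Suppose that $y<N$ is the $k$-th block to be marked, so that $y+1\leq h_{k-1}+1\leq h_k$. Consider the moment just after the firing that marks $y$. By Lemma~\ref{lem:pyramid} and the link on $(y,y+1)$, an apex of block $y+1$ is a proper ancestor of a pebbled vertex. So block $y+1$ fired at an earlier move. The scan marks it there, unless it is already marked.

Let $y_1,\ldots,y_K$ be the first $K$ blocks marked, let $X$ be their set, and let $t^*$ be the move that marks $y_K$. We count the pebbles just after move $t^*$.

\emph{An admissible ranking.} Let $f(y)$ be the first move at or after $t^*$ at which $y$ fires, with $f(y)=\infty$ if there is none. Rank the blocks so that smaller $f$ means higher rank. Among blocks with $f=\infty$, let the rank increase with the block number. Every inversion $(y,x)$ then has $f(y)<f(x)$.

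For $y\in X$, let $h(y)=h_k$, where $k\leq K$ is the number of blocks marked at moves $f(y)$ or later. Property (a) is immediate. For (b), suppose that $x\leq h(y)$ and $f(x)<f(y)$. At least $k$ blocks are marked when the scan reaches move $f(x)\geq t^*$. So $x$ is marked there, unless it is already marked, and $x\in X$.

For (c), note that $y_k\leq h_{k-1}$ and $h(y_k)\geq h_k$. Hence $[y_k,h(y_k)]\supseteq[h_{k-1},h_k]$. Split $\{k:y_k\in Y\}$ into maximal runs of consecutive indices. A run $k,\ldots,k'$ covers $[h_{k-1},h_{k'}]$, which has at least $e(k'-k+1)$ elements. These intervals are disjoint for different runs, which proves (c).

\emph{Counting pebbles.} Take the links that Lemma~\ref{lem:links} provides for this ranking. For each block $y$ with $f(y)<\infty$, fix the $w$ paths that Lemma~\ref{lem:pyramid} gives in the pyramid closed at move $f(y)$. Discard the link, if any, whose output port is that pyramid. At most $N$ links are discarded.

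Consider a remaining link on an inversion $(y,x)$, and let it use the $i$-th input port of $y$. Its \emph{region} consists of the pyramid of its output port, the $i$-th chain of $y$, and the $i$-th path fixed for $y$. The regions are pairwise disjoint, so it suffices to show that each holds a pebble just after move $t^*$.

Suppose that a region holds none. It contains a path from the apex of its pyramid to a vertex that carries a pebble just after move $f(y)$. So the apex is pebbled at some move in $[t^*+1,f(y)]$. The pyramid is open just after $t^*$, and it is closed when its apex is pebbled. Thus $x$ fires in $[t^*+1,f(y)]$, which contradicts $f(y)<f(x)$.
\end{proof}

\begin{theorem}[Lower bound on the pebbling number]\label{thm:lower}
For every fixed $d\geq2$, as $n\to\infty$, there are DAGs with $n$ vertices and in-degree at most $d$ such that
\[
S(G)\geq(1-o(1))\frac{(d-1)n}{e\ln n}.
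\]
\end{theorem}
\begin{proof}
Take the largest $N$ for which the left side of~\eqref{eq:size} is at most $n$, and pad $G_N$ with isolated vertices. Then $M=(1-o(1))(d-1)n$, $N\leq n$, and $N=o(M/\ln N)$. Lemma~\ref{lem:hard} gives $S(G)\geq(1-4\varepsilon-o(1))(d-1)n/(e\ln n)$. Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

These DAGs have $\mu\leq(d-1)n$. So the constant in Theorem~\ref{thm:main} cannot be replaced by one below $1/(e\ln2)=0.5307\ldots$. Taking $d$ large shows that this remains true if $\mu(G)$ is replaced by $m$.

\section{Conclusion}

The leading term of the universal pebbling bound depends only on the edges outside a spanning forest. For DAGs of fixed in-degree $d\geq2$, the best coefficient of $(d-1)n/\log_2n$ lies between $1/(e\ln2)$ and $0.998$, two values whose ratio is below $1.89$.

Finding the exact coefficient remains open. Lemma~\ref{lem:key} uses a single level of batching and partitions with at most seven parts. Proving it with a larger $\kappa$, possibly for a richer family of plans, would directly improve Theorem~\ref{thm:main}.

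\end{document}
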